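# How Many Bits Secure a Fusion Center? Exact Rates on Strongly Connected Networks for Almost Every Plant, and Undecidability in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant that is not asymptotically stable is driven by bounded noise. Its sensors reach one or more fusion centers through a strongly connected network of relays with finite bit rates. At each time an attacker falsifies the observations of up to $s$ sensors, and the attacked set may change. Processors and links are trustworthy, and filters are deterministic.

Suppose first that each sensor alone detects the plant at every sampling period, which holds for almost every plant. We prove that the centers can keep their errors bounded if and only if there are at least $2s+1$ sensors and every cut separating a center from all but at most $s$ sensors has rate above the topological entropy of the plant. The same cut condition is necessary when the attacked set is fixed and announced. The filter uses an integer network code whose consistency is certified by one energy identity.

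When sensors see only parts of the state, we show that the required rate can exceed the cut-set value by a factor equal to the state dimension. Using a theorem of Yashfe, we also show that membership in the closure of the feasible rate region is then undecidable, even with one fusion center and $A=2I$.

## 1. Introduction

Many cyber-physical systems gather measurements over a multi-hop network and make decisions at a few control centers. These centers must track the plant when some measurements are false, and they must do so within the available bandwidth.

He, Ren, Sandberg and Johansson [1] studied filtering under false-data injection (FDI) attacks on a time-varying set of sensors. Their attacker changes observations, while every node continues to follow the algorithm. They asked how many attacked sensors a network can tolerate. They gave a sufficient condition that links this number, the instability of the plant and the number of communications per sample, and they left open the use of one communication per sample.

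We seek the exact tradeoff in this attack model when only designated nodes need the state. The difficulty lies with the relays. A relay may receive too little to reconstruct the state, so it cannot tell which input is false. If it forwards only some inputs, it may drop the honest ones. If it mixes them, one false input contaminates the others. At the minimal rate, a center may have almost no redundancy with which to notice. We address three questions:

1. Which link rates allow the centers to estimate the state securely?
2. How many attacked sensors can a given network withstand?
3. Do the answers persist when each sensor sees only part of the state?

### Related Work

Without rate constraints, estimation under a fixed attacked set is governed by $2s$-sparse observability [2], [3], and is NP-hard in general [4]. Observers that tolerate misbehaving nodes are given in [5]. Without attacks, the critical rate of a single channel is the topological entropy [6], [7]. Multi-sensor and network versions are developed in [8], and [9] studies how much instability a consensus filter can track with one exchange per sample. To our knowledge, no exact rate condition was known for estimation through relays under sensor attacks.

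Information theory treats related problems with Byzantine sensors [10] and adversarial links [11]. For Byzantine broadcast, Liang and Vaidya [12] deliver and check data in separate phases and attain at least one third of capacity. We adopt their use of dispute control [13], in which an expensive audit runs only a bounded number of times.

Quadratic identities as consistency certificates go back to Behrend [14]. They appear in equality testing on graphs [15] and in the minimum-cut theorem of Vrana and Christandl [16]. Closest to our check are the polytope codes of Kosut, Tong and Tse [17], which reach the cut-set bound on a class of planar networks with a traitorous node, and their form in [18], where integer packets carry inner products. Our contribution here is a construction that delivers and certifies with the same symbols, on any strongly connected graph and for any set of receivers.

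The negative results draw on index coding [19], its connection with matroids [20], and results on limits of entropy functions [21]–[23].

### Objectives and Contributions of the Paper

All results concern deterministic filters on strongly connected networks with trustworthy processors and links.

i) We design a filter that sends one finite message per link per sample (Algorithm 1). Under a cut condition and a redundancy condition, its error is independent of the attack and decays exponentially to a multiple of the noise bounds (Theorem 1).

ii) With process noise, and when each sensor detects the plant at every sampling period, these conditions are also necessary (Theorem 2). This gives the exact maximal number of attacked sensors. The detectability assumption is generic, but it is not made in [1].

iii) For sensors with partial views, we determine the critical rate of a family of networks (Proposition 1). It can be $n$ times the cut-set value, where $n$ is the state dimension (Theorem 3).

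iv) We show that deciding whether this critical rate equals the cut-set value is impossible in general (Theorem 4).

Section 2 formulates the problem. Section 3 presents the filter and the exact condition, and Section 4 treats partial views. Section 5 gives an example and Section 6 concludes. The proofs are in the Appendix.

*Notations.* Logarithms are binary, and $\|\cdot\|$ is the Euclidean norm. For a positive diagonal matrix $G$, let $\langle z,z'\rangle_G=z^\top Gz'$, with norm $\|\cdot\|_G$. For a subspace $R\subseteq\mathbb Q^J$ and $Y\subseteq J$, let $R[Y]$ be the subspace of vectors in $R$ supported in $Y$.

## 2. Problem Formulation

### 2.1 Graph Preliminaries

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes. It contains a set $\mathcal S$ of sensors and a nonempty set $\mathcal F$ of fusion centers. These sets may overlap, and every node can relay.

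Link $e$ has rate $c_e>0$ and carries $\lfloor c_e(t+1)\rfloor-\lfloor c_et\rfloor$ bits at time $t$. In any $\tau$ consecutive steps it therefore carries between $c_e\tau-1$ and $c_e\tau+1$ bits. For $U\subseteq\mathcal V$, let $c(U)$ be the total rate of the links entering $U$.

**Assumption 1.** The graph $\mathcal G$ is strongly connected.

The links that provide this connectivity may be arbitrarily slow. Any node can *flood* $\ell$ bits to all nodes in $O(\ell)$ steps, with a constant that depends only on the graph and its rates.

### 2.2 System Model

For $t\ge0$,
$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t)+a_i(t),\quad i\in\mathcal S,\tag{1}$$
where $x(t)\in\mathbb R^n$ and $y_i(t)$ may be a vector. Let $\mathcal X$ be the real spectral subspace of $A$ for the eigenvalues with $|\lambda|\ge1$. The topological entropy is
$$h=\log\big|\det A|_{\mathcal X}\big|.$$

**Assumption 2.** We have $\mathcal X\ne\{0\}$. There are known constants $\eta_0>0$ and $b_w,b_v\ge0$ with $\|x(0)\|\le\eta_0$, $\|w(t)\|\le b_w$ and $\|v_i(t)\|\le b_v$.

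### 2.3 Attack Model

**Assumption 3.** At each time there is an unknown set $\mathcal A(t)\subseteq\mathcal S$ with $|\mathcal A(t)|\le s$ such that $a_i(t)=0$ for $i\notin\mathcal A(t)$. The number $s$ is known.

The attack signals are otherwise arbitrary. Attacked sensors still execute the filter on the data they observe.

### 2.4 Problem of Interest

A *filter* is a collection of deterministic rules, designed with knowledge of the model and the network. At time $t$, each node computes its outgoing bits from its observations up to $t$ and the bits sent to it before $t$. Each center $f$ computes an estimate $\hat x_f(t)$ from the same information.

The filter is *secure* if $\|\hat x_f(t)-x(t)\|$ is bounded uniformly over $f\in\mathcal F$, $t\ge0$, and all admissible initial states, noises and attacks. We ask when a secure filter exists.

## 3. Secured Filter over a Relay Network

### 3.1 Filter Design

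Fix a decomposition $\mathcal X=\mathcal X_1\oplus\dots\oplus\mathcal X_K$ into nonzero $A$-invariant *blocks*. The main case is $K=1$. Let $x^k$ be the component of $x$ in block $k$, and let $h_k=\log|\det A|_{\mathcal X_k}|$, so that $\sum_kh_k=h$.

Sensor $i$ *sees* block $k$ if, for every $d\ge1$ and $x\in\mathcal X$,
$$C_iA^{jd}x=0\ \text{ for all }j\ge0\quad\Longrightarrow\quad x^k=0 .$$
Let $\mathcal S_k$ be the set of such sensors.

Time is divided into frames of length $T$. Only the first $W$ samples of each frame are used, where $W$ does not depend on $T$. This bounds the number of corrupted items per frame, however the attacker moves.

A *reading* is a triple $(i,k,P)$, where $i\in\mathcal S_k$ and $P\subseteq\{0,\dots,W-1\}$ is an $n$-term arithmetic progression. In frame $m$, its value is an estimate of $x^k(mT)$ computed from the samples $y_i(mT+j)$, $j\in P$. It is *clean* if none of these samples is attacked.

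Each reading is quantized and compressed to a *label* of about $h_kT$ bits. Appendix A arranges that all clean readings of a block have the same label, called the true label. The labels are delivered in pieces by protocols of the following kind.

**Definition 1.** Let $\mathcal I\subseteq\mathcal S$ with $|\mathcal I|\le s$, and let $\theta^k\in\{0,1\}^{\ell_k}$, $k=1,\dots,K$. Each sensor in $\mathcal S_k\setminus\mathcal I$ holds a possibly wrong copy of $\theta^k$. A *checking protocol for $\mathcal I$* of duration $\tau$ uses the links for $\tau$ steps, whatever the inputs and starting time, and lets any node raise an alarm. It must satisfy:

- **(P1)** If all copies are right, no alarm is raised.
- **(P2)** If at most $s-|\mathcal I|$ sensors hold wrong copies and no alarm is raised, every center outputs $\theta^1,\dots,\theta^K$.

**Algorithm 1: Check-and-audit filter (one frame)**

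1. Compute the readings, agree on a quantization grid, and cut each label into $L$ pieces. Mark all readings active.
2. For $l=1,\dots,L$:
   - Let $\mathcal I$ be the set of sensors that have no active reading of some block they see.
   - For each block it sees, each sensor outside $\mathcal I$ takes piece $l$ of its first active reading as its copy. It raises an alarm if its active readings of that block differ in piece $l$.
   - Run the checking protocol for $\mathcal I$, and flood the alarm bits.
   - If there is an alarm, *audit*: flood piece $l$ of every reading, determine the true pieces, and deactivate all readings that differ from them.
3. Each center recovers the quantized state from the true labels and its previous estimate.

**Lemma 1.** Let Assumptions 1–3 hold, and let $|\mathcal S_k|\ge2s+1$ for all $k$. Suppose there is $\varepsilon>0$ such that, for arbitrarily large $\tau$, there are lengths $\ell_k\ge(h_k+\varepsilon)\tau$ admitting a checking protocol of duration $\tau$ for every $\mathcal I$. Then Algorithm 1 can be implemented so that
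$$\|\hat x_f(t)-x(t)\|\le\kappa\,(\varrho^t\eta_0+b_w+b_v),\qquad f\in\mathcal F,\ t\ge0,\tag{2}$$
where $\kappa$ and $\varrho<1$ are independent of the attack and of $\eta_0,b_w,b_v$.

*Proof.* See Appendix A.

### 3.2 The Energy Check

In our checking protocol the sensors compute disjoint parts of an integer vector $z\in\mathbb Z^J$, and the relays forward linear combinations. Center $f$ thereby learns the inner products of $z$ with the vectors of a subspace $R_f$.

With one center, we place the honest vectors $z$ in $R_f$ itself. The center knows the squared norm of the projection of $z$ onto $R_f$, and the sensors report the squared norms of their parts. The two totals agree exactly when $z\in R_f$.

With several centers, the subspaces $R_f$ may have trivial intersection. The next lemma divides the checking among the centers and still lets each of them decode everything.

**Lemma 2.** For $f\in\mathcal F$, let $\Phi_f\in\mathbb Z^{D\times J}$ have rank $D$ and row space $R_f\subseteq\mathbb Q^J$. There are a partition $(J_f)_{f\in\mathcal F}$ of $J$, with empty parts allowed, a diagonal matrix $G$ with positive integer diagonal, and $\Lambda\in\mathbb Z^{J\times D}$ such that:

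1. the columns of $\Lambda$ lie in $R^\star=\bigoplus_fR_f[J_f]$;
2. $\Phi_fG\Lambda$ is invertible for every $f$.

*Proof.* See Appendix B.

**Lemma 3.** Let Assumption 1 hold, and let $\mathcal S'\subseteq\mathcal V$, $s'\ge0$ and $h'>0$. Suppose that $c(U)>h'$ whenever $U\cap\mathcal F\ne\emptyset$ and $|U\cap\mathcal S'|\le s'$. For all large $\ell$, there is a protocol of duration at most $\ell/h'$ for one $\ell$-bit string held by the nodes of $\mathcal S'$. It satisfies (P1), and it satisfies (P2) for up to $s'$ wrong copies.

*Proof.* See Appendix C.

### 3.3 Performance Analysis

**Theorem 1. (Bounds)** Let Assumptions 1–3 hold. Suppose that $|\mathcal S_k|\ge2s+1$ for all $k$, and that $c(U)>h$ whenever $U\cap\mathcal F\neq\emptyset$ and $|U\cap\mathcal S_k|\le s$ for some $k$. Then there is a filter satisfying (2).

*Proof.* Choose $h'>h$ below all these values of $c(U)$, and $\varepsilon>0$ with $h+K\varepsilon<h'$. Given $\mathcal I$, apply Lemma 3 to the blocks in turn, with $\mathcal S'=\mathcal S_k\setminus\mathcal I$, $s'=s-|\mathcal I|$ and $\ell_k=\lceil(h_k+\varepsilon)\tau\rceil$. For large $\tau$, the total duration is at most $\sum_k\ell_k/h'\le\tau$. Now apply Lemma 1. ∎

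In the noise-free case, (2) gives exponential convergence under every admissible attack. The conditions of Theorem 1 are exact under the following assumption.

**Assumption 4.** The pair $(A^d,C_i)$ is detectable for all $i\in\mathcal S$ and $d\ge1$.

For fixed $i$ and $d$, observability of $(A^d,C_i)$ fails only on a proper algebraic set. Hence Assumption 4 holds for Lebesgue-almost every $(A,\{C_i\})$, even with scalar sensors. By the eigenvector test, it also holds whenever each $(A,C_i)$ is detectable and no ratio of distinct nonzero eigenvalues of $A$ is a root of unity.

**Theorem 2. (Feasibility)** Let Assumptions 1–4 hold, with $b_w>0$. A secure filter exists if and only if
$$|\mathcal S|\ge2s+1\tag{3}$$
and
$$c(U)>h\quad\text{for every }U\subseteq\mathcal V\text{ with }U\cap\mathcal F\neq\emptyset\text{ and }|U\cap\mathcal S|\le s.\tag{4}$$
In that case (2) can be achieved. Both conditions remain necessary if the attacked set is constant in time.

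*Proof.* See Appendix D.

By the max-flow min-cut theorem, (4) says that, after any $s$ sensors stop sensing, the others can send a flow greater than $h$ to each center separately. Thus, given (3), the attacker gains nothing in required bit rate by hiding or moving.

Under the assumptions of Theorem 2, the maximal number of attacked sensors is
$$s^*=\min\Big\{\big\lceil|\mathcal S|/2\big\rceil,\ \min_{U\cap\mathcal F\ne\emptyset,\ c(U)\le h}|U\cap\mathcal S|\Big\}-1 .$$
The value $-1$ means that estimation is impossible even without attacks.

## 4. Sensors with Partial Views

In this section Assumptions 1–3 hold, $A=2I_n$, and each sensor measures a subset of the coordinates. Each coordinate is a block of entropy 1. The natural extension of Theorem 2 would be the following *cut test*:

- every coordinate is measured by at least $2s+1$ sensors;
- for every $U\ne\mathcal V$ containing a center and every set $S$ of at most $s$ sensors, $c(U)$ exceeds the number of coordinates measured by no sensor in $U\setminus S$.

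We show that this test is not sufficient.

### 4.1 Two-Hub Networks

A *two-hub network* has one center $f$, one relay $g$, and three kinds of sensors:

- *near* sensors, joined to $f$ by *fast* two-way links of rate $n+1$;
- *far* sensors, joined to $g$ in the same way;
- for each coordinate, $2s+1$ *witnesses* that measure only that coordinate, joined to $f$ by two-way links of rate $\varepsilon$.

The link $f\to g$ has rate $\varepsilon$, and the link $g\to f$ has rate $c$.

For a set $S$ of sensors, let $H_f(S)$ be the set of coordinates measured by no near sensor outside $S$. Define $H_g(S)$ likewise with the far sensors. As part of the definition, we require
$$H_f(S)\cap H_g(S)=\emptyset\qquad\text{whenever }|S|\le s.\tag{5}$$

The *cut-set value* is $\beta_0=\max_{|S|\le s}|H_f(S)|$. The cut test holds whenever $c>\beta_0$ and $\varepsilon>0$. Indeed, only sets $U$ entered by no fast link need attention, and these contain all near sensors. If $g\notin U$, then $c(U)\ge c$. If $g\in U$, then $U$ also contains all far sensors, and nothing is hidden by (5).

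Call $X\subseteq\mathbb Z_Q^n$ *separating* if, for every $|S|\le s$, any two points of $X$ that agree outside $H_f(S)\cup H_g(S)$ also agree on $H_f(S)$. Define
$$\beta=\liminf_{Q\to\infty}\Big(n-\max_{X\text{ separating}}\log_Q|X|\Big).$$
This is an index-coding rate in the sense of [19].

**Proposition 1.** In a two-hub network:

1. If a secure filter exists for some choice of link rates, then the links other than the fast ones have total rate at least $\beta$.
2. If $c>\beta$, then a secure filter exists for every $\varepsilon>0$.

*Proof.* See Appendix E.

### 4.2 Gap and Undecidability

**Theorem 3. (Gap)** For every $n\ge2$ there is a two-hub network with $s=2n-1$, $\beta_0=1$ and $\beta=n$. Hence, for $1<c<n$ and sufficiently small $\varepsilon$, the cut test holds but no secure filter exists.

*Proof.* For each $k=1,\dots,n$, take $n-1+k$ near sensors measuring coordinate $k$ alone, and one far sensor measuring coordinates $1,\dots,k$.

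Hiding two coordinates from $f$ requires at least $2n+1$ attacks, so $\beta_0\le1$. Hiding coordinate $k$ from both hubs requires $(n-1+k)+(n+1-k)=2n$ attacks, so (5) holds.

Let $S$ consist of the near sensors of coordinate $k$ and the far sensors $k+1,\dots,n$. Then $|S|=s$, $H_f(S)=\{k\}$ and $H_g(S)=\{k+1,\dots,n\}$. Thus $\beta_0=1$, and two points of a separating set that agree on coordinates $1,\dots,k-1$ also agree on coordinate $k$. By induction, a separating set has at most one point. So $\beta=n$, and Proposition 1 applies. ∎

In particular, the threshold $h$ in Theorem 1 cannot be lowered in general, even when the attacker can hide only a fraction $1/n$ of the entropy.

A function on the subsets of a finite set $E$ is *almost entropic* if it is a limit of entropy functions $I\mapsto\mathsf H(\xi_I)$ of finite-valued random variables $(\xi_e)_{e\in E}$. A matroid is almost entropic if its rank function is. We use three known results:

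- **(E1)** Almost entropic functions form a closed convex cone [21].
- **(E2)** An integer polymatroid is almost entropic if and only if its free expansion, a matroid computable from it, is almost entropic [22].
- **(E3)** No algorithm decides whether a given integer-valued set function is almost entropic [23].

**Theorem 4. (Undecidability)** From any matroid with at least one circuit, one can construct a two-hub network in which $\beta=\beta_0$ if and only if the matroid is almost entropic.

Consequently, no algorithm decides whether a given nonnegative integer vector is a limit of link-rate vectors that admit a secure filter. This holds already for two-hub networks with $\eta_0=b_w=b_v=1$.

*Proof.* See Appendix F.

## 5. An Example

Let $s=1$ and let Assumption 4 hold. Consider sensors $1,2,3$, relays $g_0,g_1,g_2$, a center $f$, and the links
$$1\to g_1,\quad 2\to g_2,\quad 3\to g_0,\quad g_0\to g_1,\quad g_0\to g_2,\quad g_1\to f,\quad g_2\to f.$$
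Each has rate slightly above $h/2$, and each reverse link has an arbitrarily small positive rate. Any two sensors have link-disjoint paths to $f$, so (3) and (4) hold. The center receives barely more than the $h$ bits per step that it would need without attacks.

To see the check, split a string into two integers $\theta_1,\theta_2$. From their own copies, the sensors send $z_1=\theta_1$, $z_2=\theta_2$ and $z_3=\theta_1+\theta_2$. Relays $g_1$ and $g_2$ forward $p=z_1+z_3$ and $q=z_2+z_3$, which determine $\theta_1,\theta_2$ if all copies are right. For arbitrary inputs,
$$z_1^2+z_2^2+z_3^2-\tfrac23(p^2-pq+q^2)=\tfrac13(z_1+z_2-z_3)^2 .$$

Each term on the left is known to a single node. The right side is nonnegative, and it is positive if exactly one $z_i$ is wrong. The identity can therefore be summed over many such triples without cancellation. Four totals, whose length is negligible compared with the data, certify the whole transmission.

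## 6. Conclusion and Future Work

For almost every plant with process noise and a mode that is not asymptotically stable, conditions (3) and (4) determine when fusion centers on a strongly connected network can withstand time-varying sensor attacks. For arbitrary sensors, the cut test can be wrong by a factor $n$, and membership in the closed rate region is undecidable.

These are feasibility results. The frame length and the constant $\kappa$ may be very large, and the design uses global knowledge of the network. It remains open to optimize the error at given rates, to treat sensors whose views are nested, and to remove strong connectivity.

## Appendix

### A. Proof of Lemma 1

*Step 1: Readings.* By van der Waerden's theorem, there is $W$ such that every coloring of $\{0,\dots,W-1\}$ with $4^{|\mathcal S|}$ colors contains a monochromatic $n$-term arithmetic progression. This use of the theorem follows [24].

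A *schedule* is a sequence of $W$ sets of at most $s$ sensors. Given two schedules, color each time by its pair of sets. Both sets are constant on a monochromatic progression. Since $|\mathcal S_k|>2s$, we obtain:

- **(R1)** Under any schedule, all but at most $s$ sensors have a clean reading of every block they see.
- **(R2)** Any two schedules have a common clean reading of every block.

Let $i\in\mathcal S_k$ and $P=\{a,a+d,\dots,a+(n-1)d\}$. Suppose $x\in\mathcal X$ satisfies $C_iA^jx=0$ for $j\in P$. The Cayley–Hamilton theorem for $A^d$ gives $C_iA^{jd}A^ax=0$ for all $j\ge0$. Hence $A^ax^k=0$, and so $x^k=0$. There is thus a linear map taking $(C_iA^jx)_{j\in P}$ to $x^k$ for all $x\in\mathcal X$. The value $\xi$ of the reading is this map applied to the samples.

The stable component of $x(t)$ is $O(\varrho_0^t\eta_0+b_w)$ for some $\varrho_0<1$. Take $T$ large enough that $\varrho_0^T\le1/2$. Every clean reading in frame $m$ then satisfies
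$$\|\xi-x^k(mT)\|\le\delta_m:=\kappa_1(2^{-m}\eta_0+b_w+b_v),$$
where $\kappa_1\ge1$ is independent of $T$, $m$ and the noise bounds. Note that $\delta_{m-1}\le2\delta_m$.

*Step 2: A common grid.* Use orthonormal coordinates on each block. Let $n_r$ be the number of readings, and put $n_o=3nn_r+1$. For an offset $o\in\{0,\dots,n_o-1\}$, define coordinatewise
$$q_o(\xi)=\big\lfloor(\xi/\delta_m-o\mathbf 1)/n_o\big\rfloor .$$

A reading *vetoes* $o$ if some coordinate of $\xi/\delta_m$ is within distance 1 of $o+n_o\mathbb Z$. Each reading, clean or not, vetoes at most $3n$ offsets. The nodes flood the vetoes and choose the first offset with none. Every clean reading of block $k$ then has
$$q_o(\xi)=q^k:=q_o(x^k(mT)).$$
The point $\hat x^k_m=\delta_m(n_oq^k+o\mathbf 1)$ is within $\sqrt n\,n_o\delta_m$ of $x^k(mT)$.

*Step 3: Labels.* Let $\mathbb B_k$ be the unit ball of $\mathcal X_k$. On $\mathcal X$, the norms $\|A^{-j}\|$ grow at most polynomially. For $m\ge1$,
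$$x^k(mT)-A^T\hat x^k_{m-1}=A^T\Big(x^k((m-1)T)-\hat x^k_{m-1}+\sum_{j=1}^TA^{-j}w^k((m-1)T+j-1)\Big).$$
Also, $\mathbb B_k\subseteq\|(A|_{\mathcal X})^{-T}\|\,A^T\mathbb B_k$.

Hence there is a polynomial $\pi$, independent of $m$ and the noise bounds, with the following properties. The set $\Omega_k=\pi(T)A^T\mathbb B_k$ contains $\sqrt n\,\mathbb B_k$, and $q^k$ lies in a translate of $\Omega_k$ determined by $m$, $o$ and $\hat x^k_{m-1}$. The same holds for $m=0$ with $\hat x^k_{-1}=0$.

The number of integer points in $2\Omega_k$ is at most
$$\operatorname{vol}(3\Omega_k)=2^{h_kT+O(\log T)}.$$
Color the integer lattice greedily with that many colors, so that distinct points whose difference lies in $2\Omega_k$ get different colors. The label of a reading is the color of $q_o(\xi)$, and the true label is the color of $q^k$. A center that knows $\hat x^k_{m-1}$ and the true label recovers $q^k$, and hence $\hat x^k_m$. The sensors need no earlier estimate to compute their labels.

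*Step 4: Delivery.* In an audit, each node finds, for each block, a schedule whose clean readings all have the same piece. The actual schedule qualifies. By (R2), every qualifying schedule gives the true piece. So audits are correct, and clean readings are never deactivated.

Let $S^*$ be the set of sensors that lack a clean reading of some block they see. By (R1), $|S^*|\le s$. Moreover, $\mathcal I\subseteq S^*$ throughout the frame, and every node knows $\mathcal I$.

If there is no alarm, every sensor outside $S^*$ holds right copies, because its active readings agree and include clean ones. Then (P2) gives the true pieces at every center.

If there is an alarm, some active reading has a wrong piece, by (P1), and the audit deactivates it. Hence a frame contains at most $n_r$ audits.

*Step 5: Timing and error.* Let $\tau_0$ be the time needed to flood the alarm bits. Fix $\tau$ and the lengths $\ell_k$ so that $\ell_k>h_k(\tau+\tau_0)$ for all $k$. Sampling, vetoes and audits take at most $T_0$ steps per frame, where $T_0$ is independent of $L$. Set $T=L(\tau+\tau_0)+T_0$. For large $L$, a label of $h_kT+O(\log T)$ bits fits into $L$ pieces of $\ell_k$ bits.

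By induction, every center knows all $\hat x^k_m$ at time $(m+1)T$. Put $\hat x_f(t)=0$ for $t<T$, and
$$\hat x_f(t)=A^{t-mT}\sum_k\hat x^k_m,\qquad(m+1)T\le t<(m+2)T .$$
The error, including the stable component, is at most a constant times $\delta_m$. This gives (2) with $\varrho=2^{-1/T}$. ∎

### B. Proof of Lemma 2

Choose the partition that maximizes $\dim R^\star$. Fix $f\in\mathcal F$ and $Y\subseteq J$, and form a new partition by moving all of $Y$ into $J_f$. The subspace belonging to the new partition contains both $R_f[Y]$ and
$$R^\star[J\setminus Y]=\bigoplus_{f'}R_{f'}[J_{f'}\setminus Y].$$
These two subspaces have disjoint supports. By maximality,
$$\dim R_f[Y]+\dim R^\star[J\setminus Y]\le\dim R^\star.\tag{6}$$

Let the columns of an integer matrix $\Psi$ be a basis of $R^\star$. The columns of $\Phi_f$ and the rows of $\Psi$ define two matroids on $J$, with rank functions $r_1$ and $r_2$. These satisfy
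$$r_1(J\setminus Y)=D-\dim R_f[Y],\qquad r_2(Y)=\dim R^\star-\dim R^\star[J\setminus Y].$$
So (6) says that $r_1(J\setminus Y)+r_2(Y)\ge D$ for all $Y$. By Edmonds' matroid intersection theorem [25], this is exactly the condition for a common independent set of size $D$.

Choose $D$ columns of $\Psi$, forming a matrix $\Psi'$ whose rows in that common independent set are nonsingular. For $G=\operatorname{diag}(\gamma_j)$, the Cauchy–Binet formula gives
$$\det(\Phi_fG\Psi')=\sum_{I\subseteq J,\ |I|=D}\det(\Phi_f)_I\,\det\Psi'_I\,\prod_{j\in I}\gamma_j .$$
This is a nonzero polynomial in the $\gamma_j$. Choose positive integers at which these polynomials are nonzero for all $f$. Then every $\Phi_fG\Psi$ has rank $D$.

Each $\det(\Phi_fG\Psi\Xi)$ is therefore a nonzero polynomial in the entries of a matrix $\Xi$ with $D$ columns. Choose an integer $\Xi$ at which none of them vanishes, and set $\Lambda=\Psi\Xi$. ∎

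### C. Proof of Lemma 3

*Step 1: An integer network code.* For $\sigma>0$, put $k_e=\lceil c_e/\sigma\rceil-1$ and $u=\lfloor h'/\sigma\rfloor+1$. Then $\sigma k_e<c_e$ and $\sigma u>h'$. Take $\sigma$ so small that, for every $U$ in the hypothesis, the numbers $k_e$ on the links entering $U$ sum to at least $u$.

Fix $M>N$, to be chosen in Step 3, and let $D=(M-N)u$. Each node of $\mathcal S'$ supplies $D$ integer entries. Let $J$ index all these entries, and let $J(S)$ index those supplied by a set $S$.

The code runs for $M$ rounds. In each round, link $e$ carries $k_e$ linear combinations of its tail's own entries and of the integers its tail received earlier. At the end, center $f$ forms $D$ linear combinations of everything it has. This defines a $D\times J$ matrix $\Phi_f$, whose entries are polynomials in the coding coefficients, as in [26].

Fix $f$ and $S\subseteq\mathcal S'$ with $|S|\le s'$. We claim that some choice of coefficients delivers to $f$ a total of $D$ distinct entries outside $J(S)$. If $f\in\mathcal S'\setminus S$, it uses its own entries. Otherwise, replace each link by $k_e$ parallel links. Menger's theorem gives $u$ link-disjoint paths from $\mathcal S'\setminus S$ to $f$, each with fewer than $N$ links. Start a fresh entry along each path in each of the first $M-N$ rounds. This proves the claim.

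Thus some $D\times D$ minor of $\Phi_f$ that avoids the columns $J(S)$ is a nonzero polynomial. Choose integer coefficients at which these minors are nonzero for all $f$ and $S$. Then each $\Phi_f$ has rank $D$, and its row space satisfies
$$R_f[J(S)]=\{0\}\qquad\text{whenever }|S|\le s'.\tag{7}$$

*Step 2: The protocol.* Take $(J_f)$, $G$ and $\Lambda$ from Lemma 2. Let $b=\lceil\ell/D\rceil$, and view the true string as $\theta\in\{0,\dots,2^b-1\}^D$.

Node $i\in\mathcal S'$ holds a copy $\theta_i$. For each of its indices $j$, it sets $z_j=(\Lambda\theta_i)_j$ and supplies the entry $\gamma_jz_j$. Center $f$ obtains $\Phi_fGz$ and outputs
$$(\Phi_fG\Lambda)^{-1}\Phi_fGz .$$

Center $f$ knows $\langle\rho,z\rangle_G$ for every $\rho\in R_f$. It can therefore compute $\Pi_fz$, the $G$-orthogonal projection of $z$ onto $R_f[J_f]$. It floods $\|\Pi_fz\|_G^2$. Each node of $\mathcal S'$ floods the sum of $\gamma_jz_j^2$ over its own indices. An alarm is raised unless
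$$\|z\|_G^2=\sum_{f\in\mathcal F}\|\Pi_fz\|_G^2.\tag{8}$$

The subspaces $R_f[J_f]$ have disjoint supports, so they are mutually $G$-orthogonal. Hence (8) holds if and only if $z\in R^\star$. If all copies are right, then $z=\Lambda\theta\in R^\star$, which proves (P1).

Suppose that the wrong copies belong to a set $S$ with $|S|\le s'$, and that (8) holds. Then $z-\Lambda\theta$ lies in $R^\star$ and is supported in $J(S)$. Its restriction to each $J_f$ lies in $R_f[J(S)]$, which is zero by (7). So $z=\Lambda\theta$, and every center outputs $\theta$. This proves (P2).

*Step 3: Duration.* Let $b\to\infty$ with the code fixed. For arbitrary copies, every transmitted integer has $b+O(1)$ bits. Since $\sigma k_e<c_e$, a round fits into $\lceil b/\sigma\rceil$ steps for large $b$.

There are at most $2N$ flooded values. They are rationals with a fixed denominator and have at most $3b$ bits for large $b$. Flooding them takes at most $\kappa_2b$ steps, where $\kappa_2$ is independent of $M$.

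The upper limit of the duration divided by $\ell$ is thus at most
$$\frac{M/\sigma+\kappa_2}{(M-N)u}.$$
Since $\sigma u>h'$, this is less than $1/h'$ for large $M$. ∎

### D. Proof of Theorem 2

Sufficiency is Theorem 1 with $K=1$, since Assumption 4 gives $\mathcal S_1=\mathcal S$.

For necessity, take $x(0)=0$ and $v_i\equiv0$. Let $w(t)$ range over the open ball $\mathcal W$ of radius $b_w$ in $\mathcal X$. For $\Omega\subseteq\mathcal X$, write $r(\Omega)=\operatorname{vol}(\Omega)^{1/n_u}$, where $n_u=\dim\mathcal X$.

*Condition (4).* Suppose that $U$ violates (4). The attacker makes all sensors in $U$ observe zero. The estimate of a center in $U$ is then a function of the bits that have entered $U$. We use the volume argument of [7].

Let $\nu_t$ be the number of bits entering $U$ at time $t$. Let $\Omega_t$ be the set of states $x(t)$ compatible with a chosen string of entering bits before time $t$. Some continuation of the string is compatible with a nonempty subset $\Omega'\subseteq\Omega_t$ whose closure has volume at least $2^{-\nu_t}\operatorname{vol}(\Omega_t)$. Choose that continuation.

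Since $w(t)$ does not affect the bits sent up to time $t$, and $\mathcal W$ is open,
$$\Omega_{t+1}=A\Omega'+\mathcal W=A\overline{\Omega'}+\mathcal W .$$
The Brunn–Minkowski inequality gives
$$r(\Omega_{t+1})\ge2^{(h-\nu_t)/n_u}\,r(\Omega_t)+r(\mathcal W).$$
As $c(U)\le h$, the sum of $h-\nu_t$ over any time interval is at least $-|\mathcal E|$. Hence
$$r(\Omega_t)\ge t\,2^{-|\mathcal E|/n_u}\,r(\mathcal W).$$
All states in $\Omega_t$ lead to the same estimate, so the error is not uniformly bounded.

*Condition (3).* Suppose that $\mathcal S$ splits into disjoint sets $S'$ and $S''$ of size at most $s$. For any admissible trajectory $x$, consider the observations $y_i=C_ix$ on $S'$ and $y_i=0$ on $S''$. They can arise from $x$ with $S''$ attacked, or from the zero trajectory with $S'$ attacked. The volume estimate above, with $\nu_t\equiv0$, shows that the reachable states are unbounded. So no filter is secure.

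Both arguments use constant attacked sets. ∎

### E. Proof of Proposition 1

*Part 1.* Let $\Delta>0$ bound the error of a secure filter, and let $\bar c$ be the total rate of the links that are not fast. For large $T$, put $Q=\lfloor\eta_02^T/(3\Delta\sqrt n)\rfloor$. For $\theta\in\{0,\dots,Q-1\}^n$, the *$\theta$-run* is the noise-free, attack-free run from $x(0)=3\Delta2^{-T}\theta$.

Group the points $\theta$ by the bits that the non-fast links carry before time $T$. Some group $X$ has at least $Q^n2^{-\bar cT}$ points. Since $\log Q=T+O(1)$, it suffices to show that $X$ is separating.

Let $|S|\le s$, and let $\theta,\theta'\in X$ agree outside $H_f(S)\cup H_g(S)$. Define $\theta''$ to equal $\theta'$ on $H_f(S)$ and $\theta$ elsewhere. Then $\theta''=\theta$ outside $H_f(S)$, and $\theta''=\theta'$ outside $H_g(S)$.

Let the true initial state correspond to $\theta''$. By attacking only sensors in $S$, the attacker can give all near sensors the observations of the $\theta$-run, and all far sensors those of the $\theta'$-run. Each witness, left unattacked, has the observations of one of these two runs, because it measures a single coordinate.

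The fast links divide the network into the near cluster, the far cluster and the single witnesses. By induction on time, each of these parts behaves as in its own run, and the remaining links carry the bits common to both runs.

The center therefore gives the same estimate at time $T$ as in the $\theta$-run. Thus $3\Delta\|\theta''-\theta\|\le2\Delta$, which forces $\theta''=\theta$. So $\theta$ and $\theta'$ agree on $H_f(S)$.

*Part 2.* Choose $c'$ with $\beta<c'<c$. For arbitrarily large $Q$, there is a separating set $X$ with $|X|\ge Q^{n-c'}$. Its translates are separating. By a union bound, $O(Q^{c'}\log Q)$ random translates cover $\mathbb Z_Q^n$ with positive probability. Fix such a cover, and let $\phi(\theta)$ be the index of the first translate containing $\theta$.

Given $\mathcal I$, let $\theta^\circ$ denote $\theta$ with the coordinates in $H_g(\mathcal I)$ set to zero. Encode strings of $\ell=\lfloor\log Q\rfloor$ bits as elements of $\mathbb Z_Q$, and use this protocol:

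1. Near and far sensors outside $\mathcal I$ send their copies to their hubs. A hub raises an alarm if two copies conflict.
2. The relay assembles its copies into $\theta'$, with zeros in $H_g(\mathcal I)$, and sends $\phi(\theta')$.
3. The center outputs any $\hat\theta$ that agrees with its own copies and satisfies $\phi(\hat\theta^\circ)=\phi(\theta')$. It raises an alarm if there is none.

If all copies equal the true $\theta$, then $\theta$ qualifies in step 3, so (P1) holds.

For (P2), let $S$ consist of $\mathcal I$ and the sensors with wrong copies. In the absence of an alarm, $\hat\theta=\theta$ outside $H_f(S)$, and $\theta'=\theta$ outside $H_g(S)$. Since $H_g(\mathcal I)\subseteq H_g(S)$, the points $\hat\theta^\circ$ and $\theta'$ agree outside $H_f(S)\cup H_g(S)$. They lie in one separating set, so they also agree on $H_f(S)$. By (5), on $H_f(S)$ we have $\hat\theta=\hat\theta^\circ=\theta'=\theta$. Hence $\hat\theta=\theta$.

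Step 1 takes $n\ell/(n+1)+O(1)$ time steps, and step 2 takes $(c'/c)\ell+O(\log\ell)$. For large $Q$, both are at most $\vartheta\ell$ for some $\vartheta<1$. The two steps use different links, so $M$ instances can be pipelined. This gives checking protocols for $M\ell$ bits per coordinate of duration at most $(M+1)\vartheta\ell$.

Every $h_k$ equals 1, and the witnesses ensure $|\mathcal S_k|\ge2s+1$. Letting $M$ grow, we can apply Lemma 1. ∎

### F. Proof of Theorem 4

*Step 1: The network.* Let the matroid have ground set $E=\{1,\dots,n-1\}$, rank function $\operatorname{rk}$, rank $r$, $n_b$ bases and $n_c\ge1$ circuits. Coordinate $n$ is an extra coordinate. Put $s=2n_b+n_c-1$, and take the following sensors.

| Kind | Coordinates measured | Number of sensors |
|---|---|---|
| near | $E$ | $n_b+n_c$ |
| near | a base $B$ | one for each base |
| near | $\{n\}$ | $n_b$ |
| far | $E\cup\{n\}$ | $n_b$ |
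| far | $Z\cup\{n\}$, for a circuit $Z$ | one for each circuit |

Let $|S|\le s$. There are two cases.

- Suppose $S$ contains all sensors of the first row. It then contains at most $n_b-1$ others. So $H_g(S)=\emptyset$, and $H_f(S)\subseteq E\setminus B$ for some base $B$. For every base, equality is attained by attacking the other base sensors.
- Otherwise $H_f(S)\subseteq\{n\}$. If $H_f(S)=\{n\}$, then $S$ contains the third row and misses some far sensor. So $H_g(S)\subseteq E\setminus Z$ for some circuit $Z$. For every circuit, equality is attained by attacking the third row and all other far sensors.

Hence (5) holds, and $\beta_0=n-1-r\ge1$. Moreover, $X$ is separating exactly when the following hold for points $\theta\in X$:

- **(a)** $(\theta_B,\theta_n)$ determines $\theta$, for every base $B$;
- **(b)** $\theta_Z$ determines $\theta_n$, for every circuit $Z$.

By (a), $|X|\le Q^{r+1}$, so $\beta\ge\beta_0$.

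*Step 2: If $\beta=\beta_0$, the matroid is almost entropic.* Take separating sets with $|X|=Q^{r+1-o(1)}$, and let $\theta$ be uniform on $X$. Along a subsequence, $\mathsf H(\theta_I\mid\theta_n)/\log Q$ converges for every $I\subseteq E$ to a limit $\psi(I)$. A conditional entropy function is an average of entropy functions, so $\psi$ is almost entropic by (E1).

By (a), the $r+1$ variables $(\theta_B,\theta_n)$ have joint entropy $(r+1-o(1))\log Q$, and each has entropy at most $\log Q$. Hence $\mathsf H(\theta_n)=(1-o(1))\log Q$, and $\psi(I)=|I|$ for every independent set $I$.

By (b), $\mathsf H(\theta_Z,\theta_n)\le|Z|\log Q$. Thus
$$\psi(Z)\le|Z|-1=\psi(Z\setminus\{e\})\qquad\text{for every }e\in Z .$$
Let $I_0$ be a maximal independent subset of a set $I$. Each $e\in I\setminus I_0$ lies in a circuit contained in $I_0\cup\{e\}$. Monotonicity and submodularity now give $\psi(I)=\psi(I_0)=|I_0|$. So $\psi=\operatorname{rk}$.

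*Step 3: If the matroid is almost entropic, then $\beta=\beta_0$.* Fix $\delta>0$. Choose finite-valued random variables with rational probabilities and $|\mathsf H(\xi_I)-\operatorname{rk}(I)|<\delta$ for all $I\subseteq E$.

For a large multiple $\nu$ of the denominators, let $Y$ be the set of length-$\nu$ sequences with exactly this empirical distribution. Its projection $Y_I$ is the type class of $\xi_I$, so
$$2^{\nu(\operatorname{rk}(I)-\delta)}\le|Y_I|\le2^{\nu(\operatorname{rk}(I)+\delta)}.$$
By permutation symmetry, all fibers of $Y\to Y_I$ have the same size. Embed each $Y_{\{e\}}$ in $\mathbb Z_Q$, where $Q=\lceil2^{\nu(1+2\delta)}\rceil$.

A point of $Y$ shares its projection onto some base with at most $n_b2^{2\delta\nu}$ points, itself included. Greedy selection gives a subset $Y'\subseteq Y$ on which all base projections are injective, with
$$|Y'|\ge2^{\nu(r-3\delta)}/n_b .$$

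Choose independent uniform vectors $t_a\in\mathbb Z_Q^{E}$ for $a=0,\dots,2^\nu-1$, and form the points $(y+t_a,a)$ with $y\in Y'$. This set satisfies (a). Delete every point whose projection onto some circuit also occurs with a different value of $a$. What remains satisfies (a) and (b). A given point is deleted with probability at most
$$\sum_Z2^\nu\,2^{\nu(|Z|-1+\delta)}\,Q^{-|Z|}\le n_c2^{-\delta\nu}.$$

For large $\nu$, some choice of the $t_a$ therefore leaves at least half of the points. The resulting separating set has
$$\log_Q|X|\ge\frac{r+1-3\delta}{1+2\delta}-o(1).$$
Letting $\nu\to\infty$ and then $\delta\to0$ gives $\beta\le n-1-r=\beta_0$.

*Step 4: Undecidability.* Consider the integer vector that assigns $n+1$ to the fast links, $\beta_0$ to the link $g\to f$, and $0$ to the other links. By Proposition 1, it is a limit of rate vectors admitting a secure filter if and only if $\beta\le\beta_0$. By Steps 1–3, this holds if and only if the matroid is almost entropic.

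Almost entropic functions are polymatroids, and being a polymatroid is decidable. A matroid without circuits is almost entropic. An algorithm for the rate problem would therefore decide, through (E2), whether any given integer-valued set function is almost entropic. This contradicts (E3). ∎
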